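# The law of a sample PC direction in high dimensions, with an application to automatic sparse PCA

Claude

*Autonomous unpublished manuscript*

> Threshold-based sparse principal component analysis (PCA) acts on all entries of a sample principal component (PC) direction at once, so its behavior depends on their joint law. We determine this law for Gaussian data. For every dimension, sample size and covariance matrix, each sample PC direction above the phase-transition threshold lies within an explicit total variation distance of a simple function of independent normal variables. The constant is absolute, and the bound tends to zero all the way to the critical window. As a consequence, Anderson's fixed-dimension normal approximation, with a reduced sample size, extends to the entire vector. It holds with error $O(n^{-1/2})$ under the strongly spiked model, even when PCA is strongly inconsistent, and up to contiguity for all separated supercritical spikes. The proof combines the Kac–Rice formula with the real-rootedness of expected characteristic polynomials. As an application, we give a necessary and sufficient condition for some threshold to make sparse PCA consistent, and a tuning-free method that is consistent exactly under this condition.

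## 1. Introduction

When the dimension $d$ far exceeds the sample size $n$, a sample PC direction can be almost orthogonal to its target (Jung and Marron, 2009). Johnstone and Lu (2009) and Shen et al. (2013) showed that thresholding restores consistency for sparse directions, provided that the threshold is well chosen. Yata and Aoshima (2022) removed this choice with their automatic sparse PCA (A-SPCA), which rests on the noise-reduction (NR) method of Yata and Aoshima (2012). This paper studies the random vector to which such methods are applied.

Let $x_1,\dots,x_n$ be independent with law $\mathcal N_d(\mu,\Sigma)$, and put $N=n-1$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_s=(h_{s(1)},\dots,h_{s(d)})^T$. Write $\hat\lambda_s$ and $\hat h_s$ for those of the unbiased sample covariance matrix $S$. We take $\hat h_s^Th_s\ge0$, and $\hat\lambda_s=0$ for $s>d$. The NR estimators are
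$$
\tilde\lambda_j=\frac1{N-j}\sum_{s=j+1}^{N}(\hat\lambda_j-\hat\lambda_s),\qquad \tilde h_j=(\hat\lambda_j/\tilde\lambda_j)^{1/2}\hat h_j. \tag{1.1}
$$
A-SPCA retains the largest entries of $\tilde h_j$ until their sum of squares reaches one. Its justification is that, under the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018),
$$
\tilde h_j=\{1+O_P(n^{-1})\}h_j+\tilde v_j,\qquad h_j^T\tilde v_j=0. \tag{1.2}
$$
The noise $\tilde v_j$ may be much longer than the signal. Yata and Aoshima (2022) evaluated its norm and bounded its entries, which gave sufficient conditions for consistency. To know exactly what thresholding, or any other treatment of $\hat h_j$, can achieve, one needs the law of $\tilde v_j$.

For fixed $d$, Anderson (1963) proved that $\hat h_j$ is asymptotically normal. For $d\le N$, exact densities are available as series in zonal polynomials; see Shimizu and Wang (2026). The high-dimensional results fall into three groups.

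The first group allows a general $\Sigma$ and treats a linear form or the norm of the error. Koltchinskii and Lounici (2016, 2017) did so when $\operatorname{tr}(\Sigma)/\lambda_1=o(n)$. Jirak and Wahl (2024) and Dinh et al. (2026) gave further developments. These limit theorems do not reach the case in which the accumulated noise dominates the signal.

The second group uses random matrix theory to treat projections of $\hat h_j$ in spiked models, down to the transition of Baik et al. (2005). Examples are Bloemendal et al. (2016) and Bao et al. (2022). Seo (2026) obtained first-order limits for a general bounded noise spectrum when $d$ is a power of $n$. That paper left distributional limits and the $n^{-1/3}$ scale of the transition for future work.

The third group concerns the whole vector and is the closest to this paper. For white Gaussian noise, the noise part of $\hat h_j$ is uniform in direction by rotation invariance (Paul, 2007). Zhong et al. (2022) used a normal approximation to the empirical distribution of the entries under white noise. For diverging spikes and a bounded noise spectrum, Wang and Fan (2017) showed that the rescaled noise part is close in Euclidean norm to a uniform unit vector. Such an error can exceed the entire signal when PCA is strongly inconsistent. We know of no earlier approximation in total variation for a leading direction under a general noise covariance.

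This paper makes three contributions.

**(I)** We identify the joint law of $(\hat\lambda_j,\hat h_j)$ in total variation, for any $j$ above the phase-transition threshold. The error bound has an absolute constant and imposes no condition on $d$, on $\operatorname{tr}(\Sigma)$ or on the shape of the spectrum.

**(II)** For separated eigenvalues, we show that this law is contiguous to a normal law, and we determine exactly when the two merge.

**(III)** We characterize the consistency of thresholded PCA. A corrected A-SPCA is consistent whenever any threshold is, and the correction is necessary.

Section 2 introduces the notation and a determinant inequality that drives the proof. Section 3 gives (I) and (II), and Section 4 gives (III). All proofs are in the Appendix.

## 2. Preliminary

### 2.1 Spectral quantities

Fix $j$ such that $\lambda_j$ is positive and simple. Unless stated otherwise, sums and products over $s$ run over $s\ne j$. Define
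$$
b_s=\frac{\lambda_s}{\lambda_j-\lambda_s},\qquad r=\sum_s b_s^2,\qquad \kappa=\max\{1,\max_s|b_s|\},
$$
and
$$
\Gamma=\sum_s b_s(1+b_s)h_sh_s^T=\sum_s\frac{\lambda_j\lambda_s}{(\lambda_j-\lambda_s)^2}h_sh_s^T .
$$
The matrix $\Gamma$ is Anderson's asymptotic covariance matrix, and $\kappa$ measures the inverse relative gap at $\lambda_j$. Throughout, we assume $r<N$ and put
$$
\rho=\frac rN,\qquad \nu=N-r,\qquad \varepsilon=\frac{\kappa N}{\nu^{3/2}}=\frac{\kappa}{N^{1/2}(1-\rho)^{3/2}}. \tag{2.1}
$$
The inequality $\rho<1$ is the finite-sample form of the condition under which a spike separates from the noise (Bai and Yao, 2012). Since $|b_s|>1$ for $s<j$, it implies $j\le N$. The number $\nu$ will act as the effective sample size.

### 2.2 Conditions

In asymptotic statements, $n\to\infty$, and $d$, $\Sigma$ and $j$ may depend on $n$ arbitrarily. Theorem 1 needs no further assumption. Its consequences use the following conditions where indicated.

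**(C-i)** $\ \limsup\kappa<\infty$ and $\limsup\rho<1$.

**($\star$)** $\ (\log d)/n\to0$.

**Remark 1.** The SSE model of Yata and Aoshima (2022) has a fixed number $m$ of spikes whose ratios stay away from one, with $\lambda_{m+1}=o(\lambda_m)$ and $\sum_{s>m}\lambda_s^2=O(\lambda_m^2)$. It gives $\kappa=O(1)$ and $r=O(1)$ for $j\le m$, whereas (C-i) allows $r$ to be proportional to $n$.

For example, let $d\to\infty$, let $\lambda_1=d^\alpha$ with $\alpha>0$, and let the other eigenvalues be of order one. Conventional PCA is consistent only if $n\gg d^{1-\alpha}$, and the SSE model requires $\alpha\ge1/2$. In contrast, $\rho\to0$ as soon as $n\gg d^{1-2\alpha}$.

### 2.3 An inequality for random determinants

For a symmetric matrix or a real-rooted polynomial, let $\iota_t(\cdot)$ be the number of its eigenvalues or roots in $(t,\infty)$, counted with multiplicity.

**Proposition 1** (Marcus et al., 2015, Theorem 4.1 and Corollary 4.4). *Let $v_1,\dots,v_k$ be independent random vectors with finite second moments, and let $G=\sum_{l=1}^k v_lv_l^T$. Then $P(x)=E\det(xI-G)$ has only real roots.*

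They stated this for finitely supported vectors. The general case follows because the determinant is affine in each $v_lv_l^T$, so that $P$ depends only on the matrices $E(v_lv_l^T)$.

Their method of interlacing families uses this fact to show that one favorable outcome exists. We need the following quantitative counterpart.

**Lemma 1.** *In the setting of Proposition 1, for every real $t$,*
$$
E\big[\,|\det(tI-G)|\;1\{\iota_t(G)=\iota_t(P)\}\big]\ \ge\ |P(t)| .
$$

The Kac–Rice formula expresses the density of a sample eigenvector through an expectation like the one on the left. The Euler characteristic method (see Takayama et al., 2020) approximates such expectations by dropping the absolute value and the indicator. Lemma 1 turns this approximation into a pointwise lower bound. We show that the resulting lower bound on the density has mass $1-O(\varepsilon)$, which determines the law. No local law or eigenvalue separation theorem is needed.

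## 3. The law of a sample PC direction

We study the vector
$$
\hat y=(N\hat\lambda_j/\lambda_j)^{1/2}\,\hat h_j ,
$$
which determines both $\hat\lambda_j/\lambda_j$ and $\hat h_j$. We write $d_{TV}$ for the total variation distance between the laws of two random vectors.

### 3.1 Approximation in total variation

Let $\xi\sim\mathcal N(0,1/\nu)$, and let $g_0$ and $g_s$ $(s\neq j)$ be standard normal, all independent. Put $w_s=e^{\xi b_s}g_s$ and
$$
A=N-\sum_s b_s^2w_s^2-\frac{2N}{N+r}\sum_s b_s(w_s^2-1)+\Big(\frac{2N\nu}{N+r}\Big)^{1/2}g_0 . \tag{3.1}
$$
With $A_+=\max(A,0)$, define
$$
y_*=A_+^{1/2}\,h_j+\sum_s\{b_s(1+b_s)\}^{1/2}w_s\,h_s . \tag{3.2}
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$, $d$, $\Sigma$ and $j$ with $r<N$,*
$$
d_{TV}(\hat y,y_*)\le C\varepsilon=\frac{C\kappa}{N^{1/2}(1-\rho)^{3/2}} .
$$

Thus, outside an event of probability $C\varepsilon$, the sample vector can be coupled to equal $y_*$ in all $d$ entries. Its component orthogonal to $h_j$ is a mixture of normal vectors over the single scalar $\xi$.

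**Remark 2.** The bound reaches the natural scales of the problem.

If $\kappa=O(1)$, it tends to zero exactly when $1-\rho\gg n^{-1/3}$. In the white spiked model with $d$ proportional to $n$, this is the whole supercritical region outside the critical window.

If $\limsup\rho<1$, it tends to zero exactly when the relative gap is of larger order than $n^{-1/2}$, the scale on which sample eigenvalues fluctuate.

The rate $n^{-1/2}$ is attained already for $d=1$, where the theorem compares $\chi_N^2$ with $\mathcal N(N,2N)$.

**Remark 3.** As a check, take $\Sigma=I_d+\theta h_1h_1^T$ with $d/N\to\gamma\in(0,\theta^2)$, and put $k=(\theta+1)/(\theta+\gamma)$. The delta method applied to (3.2) gives $N^{1/2}(\hat h_1^Th_1)^2$ the asymptotic variance $2\gamma k^2(1+\gamma k^2)/(\theta^2-\gamma)$; compare Bao et al. (2022).

### 3.2 Anderson's approximation in high dimensions

Let
$$
y_0\sim\mathcal N_d\big(\nu^{1/2}h_j,\ \Gamma+\tfrac12h_jh_j^T\big).
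$$
With $N$ in place of $\nu$, this is the classical approximation to $\hat y$ for fixed $d$.

**Theorem 2.** *(i) There is an absolute constant $C$ such that, whenever $r<N$,*
$$
d_{TV}(\hat y,y_0)\le C\kappa\{(1+r)/N\}^{1/2}.
$$
*(ii) Assume (C-i). Then the laws of $\hat y$ and $y_0$ are mutually contiguous. Moreover, $d_{TV}(\hat y,y_0)\to0$ if and only if $\rho\to0$.*

Under the SSE model, the bound in (i) is $O(n^{-1/2})$, however large $d$ is. Hence the noise $\tilde v_j$ in (1.2), multiplied by the scalar $(\tilde\lambda_j/\lambda_j)^{1/2}$, is within $O(n^{-1/2})$ of $\mathcal N_d(0,\Gamma/N)$ in total variation.

Theorem 2 immediately gives a transfer principle.

**Corollary 1.** *Assume (C-i), and let $T_n$ be any real measurable functions on $\mathbb R^d$. Then $T_n(\hat y)=o_P(1)$ if and only if $T_n(y_0)=o_P(1)$, and the same holds for $O_P(1)$. If $\rho\to0$, then $d_{TV}\{T_n(\hat y),T_n(y_0)\}\to0$.*

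No smoothness is required of $T_n$. It may be a maximum of entries, a count of false selections, or the loss of a rule with a data-dependent threshold. Both positive and negative results for a normal mean vector therefore carry over to the sample PC direction.

## 4. Application to automatic sparse PCA

### 4.1 A corrected noise-reduction scale

By Theorem 2, the coefficient of $h_j$ in $\hat\lambda_j^{1/2}\hat h_j$ is close to $\{\lambda_j(1-\rho)\}^{1/2}$. The scale that A-SPCA needs is therefore $\lambda_j(1-\rho)$. The estimator $\tilde\lambda_j$ in (1.1) is a plain average of eigenvalue gaps. We replace it by the weighted average
$$
\check\lambda_j=\frac{\sum_{s\le N,\,s\ne j}(\hat\lambda_j-\hat\lambda_s)^{-1}}{\sum_{s\le N,\,s\ne j}(\hat\lambda_j-\hat\lambda_s)^{-2}} . \tag{4.1}
$$
Ratios of this kind are known as estimators of eigenvector overlaps when $d/n$ converges (Mestre, 2008; Dey and Lee, 2019). The next result has no condition on $d$.

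**Proposition 2.** *Under (C-i), $\check\lambda_j/\lambda_j=1-\rho+O_P(n^{-1/2})$.*

The stopping rule below is that of Yata and Aoshima (2022). Only the scale is changed.

**[Corrected A-SPCA]**

**(Step 1)** Compute $\hat h_j$, the sample eigenvalues and $\check\lambda_j$.

**(Step 2)** Put $\check h_j=(\hat\lambda_j/\check\lambda_j)^{1/2}\hat h_j$. If $\check\lambda_j\le0$, put $\check h_j=\hat h_j$.

**(Step 3)** Retain entries of $\check h_j$ in decreasing order of absolute value until their sum of squares reaches one or no entry is left. Set the others to zero, and call the result $\check h_{j*}$.

### 4.2 A necessary and sufficient condition for consistency

Let $\eta_\zeta(x)=x\,1(|x|\ge\zeta)$, applied entrywise to vectors. We call a nonzero estimator consistent if its angle with $h_j$ is $o_P(1)$. With $g\sim\mathcal N(0,1)$, define
$$
\sigma_i^2=\frac{\Gamma_{ii}+h_{j(i)}^2/2}{\nu},\qquad R(\zeta)=\sum_{i=1}^dE\{\eta_\zeta(h_{j(i)}+\sigma_ig)-h_{j(i)}\}^2 .
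$$

**Theorem 3.** *Assume (C-i) and ($\star$), and let $\Sigma$ be positive definite. The following are equivalent.*

*(a) $\inf_{\zeta\ge0}R(\zeta)\to0$.*

*(b) $\eta_{\hat\zeta}(\hat h_j)$ is consistent for some threshold $\hat\zeta$, which may depend on the data and on $\Sigma$.*

*(c) $\check h_{j*}$ is consistent.*

*For $j=1$, the original A-SPCA is consistent if and only if (a) holds and $\rho\to0$.*

**Remark 4.** Suppose that the diagonal entries of $\Sigma$ are bounded and $d\to\infty$. Since $\Gamma+h_jh_j^T/2\preceq4\kappa^2\Sigma/\lambda_j$, the usual hard-thresholding bound (Donoho and Johnstone, 1994) shows that (a) follows from
$$
\sum_{i=1}^d\min\Big\{h_{j(i)}^2,\ \frac{\log d}{n\lambda_j}\Big\}\to0 .
$$
The conditions of Yata and Aoshima (2022) imply this. For Gaussian data, consistency thus needs neither their lower bound on the large entries, nor their gap between large and small entries, nor the SSE model.

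**Remark 5.** The correction matters even for a direction with one nonzero entry. Let $\Sigma=\operatorname{diag}(1+\theta,1,\dots,1)$ with $d\ge n$ and $\theta^2=2(d-1)/N$, so that $\rho=1/2$. Under ($\star$), condition (a) holds with $\zeta=1/2$. The corrected A-SPCA is then consistent, and the original one is not.

## 5. Conclusion

We obtained the law of a sample PC direction in total variation for an arbitrary covariance matrix, down to the critical window of the phase transition. For separated spikes, it reduces the study of any function of that direction to a normal mean problem with sample size $N-r$. This gave an exact condition for the consistency of thresholded PCA and an automatic method that attains it.

The results concern one direction at a time and say nothing inside or below the critical window. They also assume Gaussian data, which the consistency theorem of Yata and Aoshima (2022) does not. Some distributional restriction is unavoidable in Theorem 1, because $\hat y$ has a discrete law when the data do.

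## Appendix: Proofs

The symbols $c$ and $C$ denote positive constants. Except in the proofs of Proposition 2, Theorem 2(ii) and Theorem 3, they and the constants in $O(\cdot)$ are absolute.

The matrix $NS$ has the law of $XX^T$, where $X$ is $d\times N$ with independent $\mathcal N_d(0,\Sigma)$ columns. We scale so that $\lambda_j=1$. For Theorems 1 and 2, we use the eigenbasis of $\Sigma$ and delete the coordinates with $\lambda_s=0$. Let $\phi_\Sigma$, $\phi$ and $\varphi_\tau$ be the densities of $\mathcal N_d(0,\Sigma)$, $\mathcal N_{d-1}(0,I)$ and $\mathcal N(0,\tau)$. We often use
$$
\nu^{-1/2}\le\kappa\nu^{-1/2}\le\varepsilon .
$$
We also use the following consequence of the continuity of roots.

**(H)** Suppose that a monic real-rooted polynomial $P$ of fixed degree and a point $t$ vary continuously, and that $P(t)$ never vanishes. Then $\iota_t(P)$ is constant.

### Proof of Lemma 1

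We may assume $P(t)\ne0$. Let
$$
P_l(x)=E\{\det(xI-G)\mid v_1,\dots,v_l\},\qquad M_l=\operatorname{sign}\{P(t)\}P_l(t).
$$
Then $M_0,\dots,M_k$ is a martingale with $M_0=|P(t)|$. Let $B_l$ be the event that $M_0,\dots,M_l$ are all positive. Since $M_l\le0$ on $B_{l-1}\setminus B_l$,
$$
E(M_l1_{B_l})\ge E(M_l1_{B_{l-1}})=E(M_{l-1}1_{B_{l-1}}).
$$
Hence $E\{|\det(tI-G)|1_{B_k}\}\ge|P(t)|$.

It remains to show that $\iota_t(G)=\iota_t(P)$ on $B_k$. Fix an outcome in $B_k$ and $\alpha\in[0,1]$. The polynomial $(1-\alpha)P_{l-1}+\alpha P_l$ is the expected characteristic polynomial for the following independent vectors. The first $l-1$ are fixed at their observed values. The $l$th equals its observed value with probability $\alpha$ and is a fresh copy otherwise. The remaining vectors are fresh copies.

By Proposition 1, this polynomial is real-rooted. It does not vanish at $t$, because $M_{l-1}$ and $M_l$ are positive. By (H), $\iota_t(P_{l-1})=\iota_t(P_l)$ for every $l$. ∎

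### The density of $\hat y$

For $y\ne0$, put
$$
t=\|y\|^2,\qquad q=y^T\Sigma y,\qquad \Sigma_y=\Sigma-\Sigma yy^T\Sigma/q .
$$
Let $Y$ be a $d\times(N-1)$ matrix with independent $\mathcal N_d(0,\Sigma_y)$ columns.

**Lemma A.1.** *For $N\ge2$, the density of $\hat y$ on $\{h_j^Ty>0\}$ is*
$$
p(y)=c_N\,\phi_\Sigma(y)\,q^{-(N-1)/2}\,E\big[|\det(tI-Y^TY)|\,1\{\iota_t(Y^TY)=j-1\}\big],
$$
*where $c_N=(2\pi)^{-(N-1)/2}|\mathbb S^{N-1}|$ and $|\mathbb S^{N-1}|$ is the area of the unit sphere in $\mathbb R^N$.*

*Proof.* Consider the function $\omega\mapsto\|X\omega\|^2/2$ on $\mathbb S^{N-1}$. In an orthonormal basis whose first vector is $\omega$, write $X=(y,X')$. The gradient at $\omega$ is $X'^Ty$, and the Hessian is $X'^TX'-tI$.

At a critical point, $X^TX=\operatorname{diag}(t,X'^TX')$. The positive eigenvalues of $X^TX$ are almost surely simple. Hence there are exactly two critical points with $y\ne0$ and $\iota_t(X'^TX')=j-1$, and they give $y=\pm\hat y$.

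For $y\neq0$, the derivative of the gradient with respect to $X'$ is onto. The pairs $(X,\omega)$ with $y\ne0$ and zero gradient therefore form a smooth manifold. The coarea formula for its two projections (Blum et al., 1998, Section 13.2) gives the Kac–Rice formula. For measurable $F\ge0$, it states that $E\{F(\hat y)+F(-\hat y)\}$ equals
$$
\int_{\mathbb S^{N-1}}\!\int F(y)\phi_\Sigma(y)\,p_y(0)\,E\big[|\det(tI-X'^TX')|\,1\{\iota_t(X'^TX')=j-1\}\,\big|\,X'^Ty=0\big]\,dy\,d\omega ,
$$
where $p_y$ is the density of $X'^Ty$ for fixed $y$.

Here $p_y(0)=(2\pi q)^{-(N-1)/2}$, and the conditional law of $X'$ is that of $Y$. The integrand does not depend on $\omega$. ∎

Write $y=ah_j+\sum_s\{b_s(1+b_s)\}^{1/2}w_sh_s$. Since $1+b_s=1/(1-\lambda_s)$,
$$
q=a^2+\sum_sb_s^2w_s^2,\qquad t=q+\sum_sb_sw_s^2,\qquad y^T\Sigma^{-1}y=\|w\|^2+2t-q . \tag{A.1}
$$

Let $P_y(t')=E\det(t'I-Y^TY)$ for real $t'$. Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues of a matrix. The Cauchy–Binet formula gives $Ee_k(Y^TY)=e_k(\Sigma_y)(N-1)!/(N-1-k)!$. Therefore
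$$
P_y(t')=(N-1)!\,[x^{N-1}]\,e^{t'x}\det(I-x\Sigma_y),
$$
where $[x^{N-1}]$ denotes the Taylor coefficient at $x=0$. The matrix determinant lemma gives
$$
\det(I-x\Sigma_y)=q^{-1}\det(I-x\Sigma)\,y^T\Sigma(I-x\Sigma)^{-1}y .
$$
Put $z=x-1$, so that $1-x\lambda_s=(1-\lambda_s)(1-zb_s)$. We obtain
$$
P_y(t')=\frac{(N-1)!\,e^{t'}}{q}\prod_s(1-\lambda_s)\,\Big\{a^2J(t')-\sum_{k\neq j}b_k^2(1+b_k)w_k^2J_k(t')\Big\}, \tag{A.2}
$$
where
$$
J(t')=[x^{N-1}]\,e^{t'z}\prod_s(1-zb_s),\qquad J_k(t')=[x^{N-1}]\,z\,e^{t'z}\prod_{s\ne j,k}(1-zb_s).
$$

**Lemma A.2.** *There is an absolute $c_0>0$ with the following property. Let the $b_s$ be any real numbers with $b_s(1+b_s)\ge0$ and $r<N$, and define $\kappa,\nu,\varepsilon$ from them. Let $t=N+\sum_sb_s+u$, where $|u|\le L\nu^{1/2}$, $L\ge1$ and $\varepsilon L^3\le c_0$. Then*
$$
J(t)=\varphi_\nu(u)\{1+O(\varepsilon L^3)\},\qquad |J_k(t)|\le CL\nu^{-1/2}\varphi_\nu(u).
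$$

*Proof.* Put $z_0=-u/\nu$ and $x_0=1+z_0$. Then $\kappa|z_0|\le\varepsilon L$. We apply Cauchy's formula on the circle $x=x_0e^{i\theta}$. Let
$$
\chi=e^{i\theta}-1,\qquad b_s'=\frac{x_0b_s}{1-z_0b_s},\qquad r'=\sum_sb_s'^2,\qquad u'=x_0t-N-\sum_sb_s' .
$$
Then $z=z_0+x_0\chi$ and $1-zb_s=(1-z_0b_s)(1-\chi b_s')$. Hence $J(t)=(K/2\pi)\int_{-\pi}^{\pi}F(\theta)\,d\theta$, where
$$
K=x_0^{1-N}e^{tz_0}\prod_s(1-z_0b_s),\qquad F(\theta)=e^{-i(N-1)\theta+(N+u')\chi}\prod_s(1-\chi b_s')e^{\chi b_s'} .
$$

We use $\sum_s|b_s|^3\le\kappa N$ and $b_s'=x_0\{b_s+z_0b_s^2+O(z_0^2|b_s|^3)\}$. Taylor expansion gives
$$
\begin{aligned}
\log K&=uz_0+\nu z_0^2/2+O(|z_0|+\kappa N|z_0|^3)=-u^2/(2\nu)+O(\varepsilon L^3),\\
u'&=u+\nu z_0+O(\kappa Nz_0^2)=O(\varepsilon L^2\nu^{1/2}),\\
r'&=r+O(\kappa N|z_0|)=r+O(\varepsilon L\nu).
\end{aligned}
$$

For every complex $\beta$, we have $|1-\beta|^2=1-2\operatorname{Re}\beta+|\beta|^2\le e^{-2\operatorname{Re}\beta+|\beta|^2}$. Thus $|(1-\beta)e^\beta|\le e^{|\beta|^2/2}$. Also, $\operatorname{Re}\chi=-|\chi|^2/2$ and $|\chi|\ge2|\theta|/\pi$. For small $c_0$, it follows that
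$$
|F(\theta)|\le\exp\{-(N+u'-r')|\chi|^2/2\}\le\exp(-\nu\theta^2/\pi^2). \tag{A.3}
$$

Put $\theta=\vartheta\nu^{-1/2}$. If $|\vartheta|\le\varepsilon^{-1/3}$, then $\kappa|\theta|\le\varepsilon^{2/3}$, and
$$
\begin{aligned}
\log F(\theta)&=-\nu\theta^2/2+O\{(1+|u'|)|\theta|+|r'-r|\theta^2+\kappa N|\theta|^3\}\\
&=-\vartheta^2/2+O\{\varepsilon(L+|\vartheta|)^3\}.
\end{aligned}
$$
The last error is bounded on this range. By (A.3), the remaining values of $\theta$ contribute $O(\varepsilon\nu^{-1/2})$ to the integral. Hence $\int F=(2\pi/\nu)^{1/2}\{1+O(\varepsilon L^3)\}$, which proves the first claim.

For $J_k$, the factor $1-\chi b_k'$ in $F$ is replaced by $z/(1-z_0b_k)$. We have
$$
b_k'(1+b_k')=x_0b_k(1+b_k)/(1-z_0b_k)^2\ge0 .
$$
Hence $|e^{\chi b_k'}|=e^{-b_k'|\chi|^2/2}\le e^{b_k'^2|\chi|^2/2}$, and (A.3) still holds when that factor is deleted. Since $|z|\le L\nu^{-1/2}+2|\theta|$, integration gives $|J_k(t)|\le CKL/\nu$. ∎

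### Proof of Theorem 1

We may assume that $\varepsilon$ is below a small absolute constant. In particular, $N\ge\varepsilon^{-2}$ is large. Put
$$
D_1=\sum_sb_s(w_s^2-1),\qquad D_2=\sum_sb_s^2(w_s^2-1),\qquad v=q-N,\qquad u=v+D_1 .
$$
By (A.1), $t=N+\sum_sb_s+u$ and $a^2=\nu+v-D_2$. We use $(v,w)$ as coordinates on $\{a>0\}$. For every $(v,w)\in\mathbb R^d$, define
$$
L=1+\frac{|u|}{\nu^{1/2}}+\frac{\nu^{1/2}|v|}{N}+\frac{|v-D_2|}{\varepsilon\nu} .
$$
In Steps 1 and 2, assume $\varepsilon L^3\le c_1$ for a small absolute $c_1\le c_0$. Then $\nu+v-D_2=\nu\{1+O(\varepsilon L)\}>0$, so $(v,w)$ corresponds to a point $y$ with $a>0$. Also, $q=N\{1+O(\varepsilon L)\}$.

**Step 1: $P_y$ has exactly $j-1$ roots above $t$.** We have $\sum_kb_k^2|1+b_k|w_k^2\le2\kappa q\le4\kappa N$. By Lemma A.2, the expression in braces in (A.2), at $t'=t$, equals
$$
\nu\varphi_\nu(u)\{1+O(\varepsilon L^3)\}>0 . \tag{A.4}
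$$
After diagonalizing $\Sigma_y$, the matrix $Y^TY$ is a sum of independent rank-one terms. By Proposition 1, every polynomial of the form (A.2) is therefore real-rooted. We apply (H) to three successive deformations.

First, replace $w$ by $\alpha w$ and decrease $\alpha$ from one to zero, keeping $a$ and the evaluation point $t$ fixed. The estimate (A.4) holds throughout. At the end, the expression in braces is $a^2J(t)$.

Second, move the evaluation point to $N+\sum_sb_s$. By Lemma A.2, $J$ stays positive.

Third, decrease each $\lambda_s$ with $s>j$ to zero, and increase each $\lambda_s$ with $s<j$ to a common large value $\Lambda$. Keep the evaluation point at $N+\sum_sb_s$. No $|b_s|$ increases along this path, so neither does $\varepsilon$. Hence $J$ stays positive.

The final polynomial is
$$
\sum_{k=0}^{j-1}(-\Lambda)^k\binom{j-1}{k}\frac{(N-1)!}{(N-1-k)!}\,x^{N-1-k}.
$$
It has $N-j$ roots at zero. Since its coefficients alternate in sign, its other $j-1$ roots are positive, and they are fixed multiples of $\Lambda$. The evaluation point tends to $N-j+1>0$ as $\Lambda\to\infty$. Thus $\iota_t(P_y)=j-1$.

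**Step 2: a lower bound on the density.** By Step 1 and Lemmas 1 and A.1,
$$
p(y)\ge c_N\phi_\Sigma(y)q^{-(N-1)/2}|P_y(t)| .
$$
The Jacobian is $dy=(2a)^{-1}\prod_s\{b_s(1+b_s)\}^{1/2}\,dv\,dw$. The products over $s$ cancel, because $\{b_s(1+b_s)\}^{1/2}\lambda_s^{-1/2}|1-\lambda_s|=1$.

Let $\hat f$ be the density of the coordinates $(v,w)$ of $\hat y$. From (A.1), (A.2) and (A.4),
$$
\hat f(v,w)\ge\frac{c_N(N-1)!}{(2\pi)^{1/2}}\,e^{q/2}q^{-(N+1)/2}\,\phi(w)\,\frac{\nu}{2a}\,\varphi_\nu(u)\,(1-C\varepsilon L^3).
$$
Stirling's formula gives $c_N(N-1)!/(2\pi)^{1/2}=2^{1/2}(N/e)^{N/2}\{1+O(1/N)\}$. We also have $|v|/N\le\varepsilon L$ and $|v|^3/N^2\le\varepsilon L^3$. Therefore
$$
(N/e)^{N/2}e^{q/2}q^{-(N+1)/2}=N^{-1/2}\exp\{v^2/(4N)+O(\varepsilon L^3)\}.
$$
Together with $a=\nu^{1/2}\{1+O(\varepsilon L)\}$, this yields
$$
\hat f\ge f\cdot(1-C\varepsilon L^3)_+,\qquad f(v,w)=\frac{\phi(w)}{(4\pi N)^{1/2}}\exp\Big\{\frac{v^2}{4N}-\frac{(v+D_1)^2}{2\nu}\Big\}. \tag{A.5}
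$$
Taking $C\ge1/c_1$ makes (A.5) valid on all of $\mathbb R^d$.

**Step 3: $f$ as a mixture.** Let $k(v\mid w)$ be the normal density with mean $-2ND_1/(N+r)$ and variance $\tau^2=2N\nu/(N+r)$. Completing the square in $v$ gives
$$
\begin{aligned}
f(v,w)&=k(v\mid w)\,\phi(w)\Big(\frac{\nu}{N+r}\Big)^{1/2}e^{D_1^2/\{2(N+r)\}}\\
&=k(v\mid w)\int\phi(w)\,e^{\xi D_1-r\xi^2}\varphi_{1/\nu}(\xi)\,d\xi .
\end{aligned}
$$

Let $\Xi=\{\xi:\kappa N|\xi|^3\le1/64\}$. Since $\kappa^2\le N$, we have $\kappa|\xi|\le1/4$ on $\Xi$. For $\xi\in\Xi$, let $\phi_\xi$ be the density of independent centered normal variables $w_s$ with variances $(1-2\xi b_s)^{-1}$. Then
$$
\phi(w)e^{\xi D_1-r\xi^2}=\phi_\xi(w)\prod_s\frac{e^{-\xi b_s-\xi^2b_s^2}}{(1-2\xi b_s)^{1/2}}=\phi_\xi(w)\exp\{O(\kappa N|\xi|^3)\}.
$$
Let $Q'$ be the sub-probability measure with density $1_\Xi(\xi)\varphi_{1/\nu}(\xi)\phi_\xi(w)k(v\mid w)$. By (A.5), every Borel set $B$ satisfies
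$$
\int_B\hat f\ \ge\ Q'\{(v,w)\in B\}-C\int(\varepsilon L^3+\kappa N|\xi|^3)\,dQ' . \tag{A.6}
$$

**Step 4: the error terms.** We have $E(\kappa N|\xi|^3)\le C\varepsilon$, and hence $P(\xi\notin\Xi)\le C\varepsilon$.

Under $\phi_\xi$, the mean of $D_1$ is $O(N|\xi|)$ and its fourth central moment is $O(N^2)$. The same holds for $D_2/\kappa$. Writing $\|\cdot\|_3$ for the norm of $L^3(Q')$, we get
$$
\|D_1\|_3\le CN\nu^{-1/2},\qquad \|D_2\|_3\le C\kappa N\nu^{-1/2}=C\varepsilon\nu .
$$
Under $k$, we can write
$$
v=-\frac{2N}{N+r}D_1+\tau g_0,\qquad u=-\frac{\nu}{N+r}D_1+\tau g_0,\qquad \tau^2\le2\nu .
$$
Thus $\|u\|_3\le C\nu^{1/2}$ and $\|v\|_3\le CN\nu^{-1/2}\le C\varepsilon\nu$. It follows that $\|L\|_3\le C$, so the last term in (A.6) is $O(\varepsilon)$.

Finally, replace the variances $(1-2\xi b_s)^{-1}$ by $e^{2\xi b_s}$. Their ratio is $1+O(\xi^2b_s^2)$ on $\Xi$. By Pinsker's inequality, the conditional law of $w$ changes by at most $C\xi^2\kappa N^{1/2}$ in total variation. The expectation of this bound is $C\kappa N^{1/2}/\nu\le C\varepsilon$.

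Let $Q$ be the law of $(v,w)$ when $w_s=e^{\xi b_s}g_s$ and $v$ has the conditional density $k$. We have shown that $Q(B)-\int_B\hat f\le C\varepsilon$ for all $B$. Both measures are probabilities, so their total variation distance is at most $C\varepsilon$.

The map (3.2), with $A=N+v-\sum_sb_s^2w_s^2$, sends $\hat f$ to the law of $\hat y$ and $Q$ to the law of $y_*$. ∎

### Proof of Theorem 2

Let $Q_*$ be the law of $(\xi,w,A)$ in Section 3.1. Let $Q_0$ be the law under which these three are independent, with $\xi\sim\mathcal N(0,1/\nu)$, $w\sim\mathcal N_{d-1}(0,I)$ and $A\sim\mathcal N(\nu,2\nu)$. Assume for now that $\kappa^2\le\nu$.

Under $Q_0$, the density of $A_+^{1/2}$ at a positive point $\nu^{1/2}+x$ is
$$
\pi^{-1/2}(1+x\nu^{-1/2})\exp\{-x^2(1+x\nu^{-1/2}/2)^2\}.
$$
For $|x|\le\nu^{1/6}$, this equals $\varphi_{1/2}(x)[1+O\{(1+|x|^3)\nu^{-1/2}\}]$. Hence, under $Q_0$, the vector (3.2) is within $C\nu^{-1/2}$ of $y_0$ in total variation.

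We bound the Kullback–Leibler divergences between $Q_*$ and $Q_0$ by the chain rule. In either direction, the contribution of $w$ given $\xi$ is
$$
\tfrac12\sum_s(e^{2b_s^2/\nu}-1)\le Cr/\nu .
$$
Under $Q_*$, the conditional law of $A$ is normal with mean $\nu-D_2-2D_1/(1+\rho)$ and variance $2\nu/(1+\rho)$. Its contribution is therefore at most $C\{\rho^2+E(D_1^2+D_2^2)/\nu\}$.

Under either law, $|E(D_1\mid\xi)|\le2r|\xi|e^{2\kappa|\xi|}$ and $\operatorname{Var}(D_1\mid\xi)\le2re^{4\kappa|\xi|}$. The same bounds hold for $D_2/\kappa$. Hence both divergences are at most
$$
C\kappa^2(r/\nu)(1+r/\nu). \tag{A.7}
$$

For (i), we may assume $\kappa^2(1+r)/N\le1/4$. Then $\nu\ge3N/4\ge\kappa^2$. The claim follows from Theorem 1, (A.7) and Pinsker's inequality.

For (ii), condition (C-i) gives $\varepsilon\to0$ and makes (A.7) bounded. If $\mathrm{KL}(Q_1\|Q_2)\le C$, then $Q_1(B)\log\{1/Q_2(B)\}\le C+\log2$ for every event $B$. Thus $Q_*$ and $Q_0$ are mutually contiguous. Contiguity is preserved by measurable maps and by changes that vanish in total variation, so it holds for $\hat y$ and $y_0$.

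If $\rho\to0$, then (i) gives $d_{TV}(\hat y,y_0)\to0$. Conversely, suppose that $\rho\to\rho_0\in(0,1)$ along a subsequence. The statistic $D_1$ is a function of $y$. For $y_0$, Lyapunov's theorem gives $D_1/(2r)^{1/2}\Rightarrow\mathcal N(0,1)$. For $y_*$,
$$
D_1=\sum_sb_s(g_s^2-1)+2r\xi+O_P(1),
$$
so the limit is $\mathcal N\{0,(1+\rho_0)/(1-\rho_0)\}$. By Theorem 1, $d_{TV}(\hat y,y_0)$ does not tend to zero. ∎

### Proof of Proposition 2

Under (C-i), $\|y_0\|^2$ has mean $N+\sum_sb_s+1/2$ and variance $O(N)$. By Corollary 1,
$$
N\hat\lambda_j=N+\sum_sb_s+O_P(N^{1/2}),\qquad a^2=(h_j^T\hat y)^2=\nu+O_P(N^{1/2}). \tag{A.8}
$$

Write $X^TX=G_0+zz^T$, where $z=X^Th_j\sim\mathcal N_N(0,I)$ is independent of $G_0$. Let $\ell_i=N\hat\lambda_i$ and $\mu_i$ be the decreasingly ordered eigenvalues of $X^TX$ and $G_0$, with $\mu_0=\infty$.

The matrix $G_0+\theta zz^T$ corresponds to the model with $\lambda_j=\theta$. In that model, $b_s$ becomes
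$$
b_s(\theta)=b_s/\{1+(\theta-1)(1+b_s)\}.
$$
For a small fixed $c$, condition (C-i) thus holds uniformly over $|\theta-1|\le c$. By (A.8), the $j$th eigenvalue of $G_0+\theta zz^T$ is $T(\theta)+O_P(N^{1/2})$, where
$$
T(\theta)=\theta\Big\{N+\sum_sb_s(\theta)\Big\},\qquad T'(\theta)=N-\sum_sb_s(\theta)^2\ge c'N
$$
for a fixed $c'>0$. By interlacing, this eigenvalue lies in $[\mu_j,\mu_{j-1}]$. Take $\theta=1\pm c$. With probability tending to one, the spectrum of $G_0$ is then at distance at least $cc'N/2$ from both $t_0=T(1)$ and $\ell_j$.

Let $W(t)=(tI-G_0)^{-1}$, and let $k\in\{1,2\}$. The separation gives $\|W(\ell_j)^k-W(t_0)^k\|=O_P(N^{-k-1/2})$. Independence gives $z^TW(t_0)^kz-\operatorname{tr}W(t_0)^k=O_P(N^{1/2-k})$. Hence
$$
z^TW(\ell_j)^kz=\operatorname{tr}W(\ell_j)^k+O_P(N^{1/2-k}).
$$

The intervals $[\mu_i,\ell_i]$, $i\ne j$, do not overlap. They and $\mu_j$ stay at distance at least $cc'N/2$ from $\ell_j$. Since $(\ell_j-x)^{-k}$ is monotone on each side of $\ell_j$,
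$$
\operatorname{tr}W(\ell_j)^k=\sum_{i\ne j}(\ell_j-\ell_i)^{-k}+O_P(N^{-k}).
$$

The $j$th unit eigenvector of $X^TX$ is $aW(\ell_j)z$, and its inner product with $z$ is $a$. Thus $z^TW(\ell_j)z=1$ and $z^TW(\ell_j)^2z=a^{-2}$. By (4.1) and (A.8), $N\check\lambda_j=\nu+O_P(N^{1/2})$. ∎

### Proof of Theorem 3

In this proof, write $h=h_j$, and let a subscript $i$ denote an entry. Put $x=\hat y/\nu^{1/2}$ and $e=x-h$. Since $x$ has a density, its entries almost surely have distinct absolute values.

By Corollary 1, convergence in probability of a function of $x$ may be checked under
$$
e\sim\mathcal N_d(0,\Omega),\qquad \Omega=(\Gamma+hh^T/2)/\nu,\qquad \Omega_{ii}=\sigma_i^2>0,\qquad \|\Omega\|=O(1/n).
$$
In particular, ($\star$) gives $\max_i|e_i|=o_P(1)$. We show that each of (a), (b) and (c) is equivalent to
$$
\min_{\zeta\ge0}\|\eta_\zeta(x)-h\|=o_P(1). \tag{A.9}
$$

**Step 1: (b) is equivalent to (A.9).** Clearly (A.9) implies (b). For the converse, let
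$$
\psi(t)=\max\{-1,\min(t,1)\},\qquad U=\sum_{i:h_i\ne0}h_i^2\,\psi(e_i/h_i).
$$
As a function of $e$, $U$ is odd and 1-Lipschitz. The Gaussian Poincaré inequality gives $EU^2\le\|\Omega\|$ under the normal law, so $U=o_P(1)$.

Write a nonzero thresholded vector as $\eta_\zeta(x)=\beta(h+f)$, where $\beta=\|\eta_\zeta(x)\|$. We claim that, whenever $h_i\neq0$,
$$
|\psi(e_i/h_i)-\psi(\beta-1)|\le4|f_i/h_i| .
$$
This is trivial if $|f_i/h_i|>1/2$. Otherwise, entry $i$ is retained, and $e_i/h_i=\beta(1+f_i/h_i)-1$. If $\beta\le4$, the claim follows from the Lipschitz property of $\psi$. If $\beta>4$, both terms equal one.

Summing with weights $h_i^2$ gives $|U-\psi(\beta-1)|\le4\|f\|$. Therefore
$$
\text{every consistent }\eta_{\hat\zeta}(x)\text{ satisfies }\|\eta_{\hat\zeta}(x)\|=1+o_P(1). \tag{A.10}
$$
Hence (b) implies (A.9).

**Step 2: (a) is equivalent to (A.9).** We work under the normal law. Markov's inequality shows that (a) implies (A.9).

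Conversely, suppose that $\inf_\zeta R(\zeta)\ge c$ along a subsequence, where $0<c<1$. Write $\|\eta_\zeta(x)-h\|^2=B(\zeta)+V(\zeta)$, with
$$
B(\zeta)=\sum_ih_i^2\,1(|x_i|<\zeta),\qquad V(\zeta)=\sum_ie_i^2\,1(|x_i|\ge\zeta).
$$
The function $EB(\zeta)$ increases continuously from zero to one. Choose $\zeta_0$ with $EB(\zeta_0)=c/2$. Since $B\le1$, we have $P\{B(\zeta_0)\ge c/4\}\ge c/4$. Also, $M=EV(\zeta_0)\ge c/2$.

For square-integrable functions $F_i$ of one variable,
$$
\operatorname{Var}\Big\{\sum_iF_i(e_i)\Big\}\le\|\Omega\|\sum_i\operatorname{Var}\{F_i(e_i)\}/\sigma_i^2 . \tag{A.11}
$$
To see this, let $H$ be the correlation matrix of $e$. Let $\alpha_l$ be the vector of the $l$th normalized Hermite coefficients of the $F_i$. The left side equals $\sum_{l\ge1}\alpha_l^TH^{\circ l}\alpha_l$, where $H^{\circ l}$ is the entrywise power. We have $H\preceq\|\Omega\|\operatorname{diag}(\sigma_i^{-2})$. Taking the Schur product with $H^{\circ(l-1)}$ gives the same bound for $H^{\circ l}$, and (A.11) follows.

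Apply (A.11) to the summands $F_i$ of $V(\zeta_0)$. Splitting at $e_i^2=4\sigma_i^2\log(2d)$ gives
$$
EF_i^2/\sigma_i^2\le4\log(2d)\,EF_i+C\sigma_i^2/d .
$$
Hence $\operatorname{Var}V(\zeta_0)\le C\|\Omega\|\{M\log(2d)+\|\Omega\|\}=o(M^2)$. It follows that $V(\zeta_0)\ge c/4$ with probability tending to one.

The function $B$ is nondecreasing and $V$ is nonincreasing. Every threshold thus has squared loss at least $\min\{B(\zeta_0),V(\zeta_0)\}$, so (A.9) fails.

**Step 3: (c) is equivalent to (A.9).** Statement (c) implies (b), and hence (A.9).

Now assume (A.9). By Proposition 2, with probability tending to one, $\check h_j=x/\tau^{1/2}$, where now $\tau=\check\lambda_j/(1-\rho)=1+o_P(1)$. Let $x_I$ be the best thresholded vector in (A.9), with retained set $I$. Let $I'$ be the set retained by the algorithm. The two sets are nested, and $\|x_I\|^2=1+o_P(1)$.

If $I'\subsetneq I$, then $\|x_{I'}\|^2\ge\tau$, so
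$$
\|x_I-x_{I'}\|^2\le\|x_I\|^2-\tau=o_P(1).
$$
If $I'\supsetneq I$, the stopping rule gives
$$
\|x_{I'}-x_I\|^2\le\tau-\|x_I\|^2+\max_{i\notin I}x_i^2 .
$$
This is also $o_P(1)$, because $\max_{i\notin I}|x_i|\le\|x_I-h\|+\max_i|e_i|$. Thus (c) holds.

**Step 4: the original A-SPCA.** Let $j=1$. By (1.1), $\tilde\lambda_1=(N\hat\lambda_1-\operatorname{tr}S)/(N-1)$. Since $\operatorname{tr}(\Sigma^2)\le1+r$, we have $\operatorname{tr}S=\operatorname{tr}\Sigma+O_P(1)$. By (A.8),
$$
\tilde\lambda_1=1+\rho'+o_P(1),\qquad \rho'=N^{-1}\sum_s(b_s-\lambda_s)=N^{-1}\sum_s\lambda_sb_s\in[0,\rho].
$$
The original method uses the level $\tilde\tau=\tilde\lambda_1/(1-\rho)$ in place of $\tau$. If (a) holds and $\rho\to0$, then $\tilde\tau=1+o_P(1)$, and Step 3 proves consistency.

Conversely, suppose that the method is consistent. Then (b) holds, and so does (a). Since $\|\tilde h_1\|\ge1$, the retained part of $x$ has squared norm at least $\tilde\tau\ge(1-\rho)^{-1}+o_P(1)$. By (A.10), $\rho\to0$. ∎
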